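# Optimally Estimating Markov Chains with Noisy Aggregate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the transition matrix of a Markov chain can be recovered from noisy counts of a population that follows it. For $K$ series of length $T$, Bernstein and Sheldon (2016) gave a consistent method of moments estimator and a convergence rate for the moments it uses. We show that this estimator can lose a factor as large as the relaxation time of the chain, and we develop a two-lag estimator that removes the loss. For chains with comparable stationary probabilities, past an explicit burn-in, its entrywise mean squared error is $O((1+\nu)^2/TK)$, where $\nu$ is a noise-to-signal ratio. The constant does not depend on the population size, the number of states, or the mixing time, and the noise covariance need not be known. We prove matching lower bounds, at every population size, for exact counts, binomial and Poisson noise, and Gaussian and Laplace noise of variance at least one.

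## 1 Introduction

Many data sets record how many individuals occupy each state without recording who moved where. Wildlife surveys, census tables, and mobility counts perturbed for privacy all have this form. In these settings one would still like a model of how a single individual moves.

We consider $N$ individuals that independently follow a stationary Markov chain on $S$ states. Their counts are observed with noise for $T$ steps, in each of $K$ independent runs. What is the smallest achievable error for the transition matrix? How does it depend on the population size, the noise, and the speed of mixing?

Two bodies of work bear on these questions. The first concerns aggregate data. With exact counts, conditional least squares is consistent and asymptotically normal (Van der Plas, 1983), and Lawless and McLeish (1984) studied the information lost by aggregation. With noisy counts, the closest work is that of Bernstein and Sheldon (2016), whose model we adopt. They proved consistency of a lag-one moment estimator and an $O(1/TK)$ bound for its moments, with constants depending on the chain, the population, and the noise. They supported a rate for the transition matrix, and its insensitivity to $N$, by experiments. Later algorithms use expectation maximization (Singh et al., 2022) and inverse optimal transport (Mascherpa et al., 2025). We know of no minimax rate for this model.

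The second body of work gives finite-sample theory for related observation models. For individual trajectories, see Hao et al. (2018), Wolfer and Kontorovich (2021), and the mixing-free bounds of Bensimon et al. (2026). These estimators, like the private ones of Gupta et al. (2026), need transition counts, which are unavailable here. Simchowitz et al. (2018) used martingales to remove mixing assumptions for fully observed linear systems. For noisy Gaussian autoregressions, the upper bounds of Dalle and De Castro (2021) deteriorate as the system approaches instability. Finally, the broken sample literature shows that two unmatched samples can carry only bounded information about their dependence, however large they are (DeGroot and Goel, 1980; Jiao et al., 2025). Our lower bound is a counterpart for noisy time series.

Our main contribution is to identify the minimax entrywise mean squared error as

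$$
\Theta\!\left(\frac{(1+\nu)^2}{TK}\right),
$$

with absolute constants and no logarithmic factors, under the conditions of Corollary 1. For example, if each individual is detected with probability $\alpha$, the rate is $1/(\alpha^2TK)$. Mixing enters only through a burn-in condition, which holds however slowly the chain mixes once $K$ exceeds $S$ by a polylogarithmic factor. A new estimator is needed for this result, since the lag-one estimator can be worse by an arbitrarily large factor (Proposition 6).

Section 2 states the problem. Section 3 develops the two-lag method, Section 4 adapts it to noise, and Section 5 proves the upper and lower bounds.

## 2 Model and Problem Statement

Let $P$ be an irreducible, aperiodic transition matrix on $S\ge2$ states, with stationary distribution $\pi$. In each of $K$ independent runs, $N\ge1$ independent stationary trajectories $x^{(m)}_1,\dots,x^{(m)}_T$ are generated, where $T\ge2$. Let $\mathbf n_t$ be the vector of state counts at time $t$. Given all trajectories, the observations $\mathbf y_t$ are independent, and the law of each depends on the trajectories only through the corresponding $\mathbf n_t$. We suppress the run index.

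**Loss.** We use the squared Frobenius error $\|\hat P-P\|_F^2$, which is $S^2$ times the entrywise mean squared error, and the row-wise loss

$$
\mathcal L(\hat P,P)=\sum_i\pi_i\,\|\hat P(i,\cdot)-P(i,\cdot)\|_1^2 .
$$

**Parameters.** Write $\|\cdot\|$ for the Euclidean or spectral norm. Set

$$
D=\operatorname{diag}(\pi),\qquad s=D^{1/2}\mathbf 1,\qquad B=D^{1/2}PD^{-1/2},\qquad M=B-ss^\top .
$$

Then $\|s\|=1$, $Ms=M^\top s=0$, and $\|M\|\le1$. Define

$$
\tau=\min\{k\ge1:\|M^k\|\le\tfrac12\},\qquad d=S+\frac1{N\pi_{\min}},\qquad \beta=\frac{\pi_{\max}}{\pi_{\min}} .
$$

We call $\tau$ the relaxation time. Reversibility is not assumed. Note that $d\le 2S$ as soon as $N\ge 1/(S\pi_{\min})$.

**Averages.** Let $T'=\max(T-2,1)$ and $n=KT'\ge TK/3$. We write $\bar f=\langle f_t\rangle$ for the average over all runs and $t=1,\dots,T'$. Lag-two quantities are omitted when $T=2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

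## 3 Method of Moments

When the chain mixes slowly, sample covariances of the counts converge slowly. We will isolate their slow part in one matrix $H$, and then eliminate $H$ using a second lag.

**Moments.** Let $\phi(i)=D^{-1/2}(e_i-\pi)$, and define

$$
z_t=\frac1{\sqrt N}\sum_m\phi(x_t^{(m)}),\qquad
U_t=\frac1N\sum_{m\ne m'}\phi(x_t^{(m)})\phi(x_t^{(m')})^\top,\qquad
\Lambda_t=(ND)^{-1}\operatorname{diag}(\mathbf n_t).
$$

The associated sample quantities are

$$
\Sigma=\langle z_tz_t^\top\rangle-\bar z\bar z^\top,\qquad \Lambda=\langle\Lambda_t\rangle,\qquad H=\bar U-(1-1/N)\bar z\bar z^\top,
$$

$$
p=s+\bar z/\sqrt N,\qquad b=\bar z-M^\top\bar z,\qquad \tilde M=B-sp^\top=M-s\bar z^\top/\sqrt N .
$$

**Proposition 1.** *Given the past up to time $t$, the conditional means of $z_{t+1}$ and $U_{t+1}$ are $M^\top z_t$ and $M^\top U_tM$. Moreover,*

$$
\mathbb E\|z_t\|^2=S-1,\qquad \mathbb E\|z_t\|^4\le Sd,\qquad \mathbb E\|U_t\|_F^2=(1-1/N)S(S-1), \tag{1}
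$$

*and on every sample path,*

$$
\Sigma=\Lambda-pp^\top+H,\qquad \tilde M^\top H\tilde M=M^\top HM, \tag{2}
$$

$$
\Sigma M^j=(\Lambda+H)\tilde M^j+N^{-1/2}pb^\top\tilde M^{j-1}\qquad(j=1,2). \tag{3}
$$

*Proof.* For one individual, $\mathbb E[\phi(x_{t+1})\mid x_t]=M^\top\phi(x_t)$. The conditional means follow by independence. Under $\pi$, the vector $\phi$ has mean zero and covariance $I-ss^\top$, and $\|\phi\|^2\le1/\pi_{\min}$. Expanding the sums gives the equalities in (1), as well as

$$
\mathbb E\|z_t\|^4=N^{-1}\mathbb E\|\phi\|^4+(1-1/N)(S^2-1)\le Sd .
$$

The terms with $m=m'$ in $\langle z_tz_t^\top\rangle$ sum to

$$
\Lambda-sp^\top-ps^\top+ss^\top=\Lambda-pp^\top+\bar z\bar z^\top/N .
$$

This is the first part of (2). Since $\phi\perp s$, we have $Hs=\Sigma s=0$, which gives the second part. Using $\Lambda s=p$ and $p^\top B=p^\top-b^\top/\sqrt N$,

$$
\Sigma M=\Sigma B=(\Lambda+H)\tilde M+pb^\top/\sqrt N .
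$$

Multiply on the right by $\tilde M$ and use $M\tilde M=M^2$ to obtain the case $j=2$. ∎

### 3.1 A Two-Lag Estimator

After rescaling, Proposition 1 leads to three approximate equations:

$$
G_1\approx(I+H)X,\qquad G_2\approx(I+H)X^2,\qquad H\approx X^\top HX .
$$

Here $G_1,G_2$ are observed lagged covariances and $X$ encodes $P$. The lag-one estimator takes $X\approx G_1$ and incurs the error $HX$. The classical higher-order Yule–Walker equation $G_1X\approx G_2$ avoids that error, but fails when $X$ is nearly singular. The third equation lets us avoid both problems.

We estimate the correction $\Delta=HX$. Define

$$
L(\Delta)=\big(\Delta-G_1^\top\Delta G_1,\;G_1\Delta\big),\qquad
q(\Delta)=\Delta^\top\Delta G_1+G_1^\top\Delta^2-\Delta^\top\Delta^2 .
$$

Pairs of matrices carry the Euclidean norm of all their entries, also written $\|\cdot\|_F$. Starting from $\Delta_0=0$, iterate

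$$
\Delta_{l+1}=\operatorname*{argmin}_{\|\Delta\|\le1/40}\big\|L(\Delta)+\big(q(\Delta_l),\,G_2-G_1^2\big)\big\|_F . \tag{4}
$$

**Proposition 2.** *Let $G_1,G_2,X,H$ be any $S\times S$ matrices with $\|G_1\|\le2$, $\|X\|\le3/2$, $\|HX\|\le1/40$, and*

$$
\|G_j-(I+H)X^j\|_F\le\delta\quad(j=1,2),\qquad \|H-X^\top HX\|_F\le\delta .
$$

*Then $\|G_1-\Delta_J-X\|_F\le24\delta+2^{-J}\sqrt S$ for every $J\ge0$.*

*Proof.* For every $\Delta$,

$$
\|\Delta\|_F^2=\operatorname{tr}\big[\Delta^\top(\Delta-G_1^\top\Delta G_1)\big]+\operatorname{tr}\big[(G_1\Delta)^\top\Delta G_1\big].
$$

By Cauchy–Schwarz,

$$
\|\Delta\|_F\le\|\Delta-G_1^\top\Delta G_1\|_F+2\|G_1\Delta\|_F\le\sqrt5\,\|L(\Delta)\|_F . \tag{5}
$$

This inequality requires neither a spectral gap nor invertibility of $G_1$.

Put $\Delta_*=HX$ and $X'=G_1-\Delta_*$, so that $\|X'-X\|_F\le\delta$. The residual at $\Delta_*$ is

$$
L(\Delta_*)+\big(q(\Delta_*),G_2-G_1^2\big)=\big(\Delta_*-X'^\top\Delta_*X',\;G_2-G_1X'\big).
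$$

Its first component equals

$$
(H-X^\top HX)X+(X^\top\Delta_*X-X'^\top\Delta_*X')
$$

and has Frobenius norm at most $1.6\delta$. Its second component equals

$$
\big(G_2-(I+H)X^2\big)+\big((I+H)X-G_1\big)X+G_1(X-X')
$$

and has Frobenius norm at most $4.5\delta$. The residual therefore has norm at most $5\delta$.

On the constraint set of (4), $q$ is Lipschitz in Frobenius norm with constant $8/40+3/40^2<0.21$. Also, $L(\Delta_{l+1})$ is the projection of $-(q(\Delta_l),G_2-G_1^2)$ onto a closed convex set containing $L(\Delta_*)$. Hence (5) gives

$$
\|\Delta_{l+1}-\Delta_*\|_F\le\sqrt5\big(5\delta+0.21\|\Delta_l-\Delta_*\|_F\big)\le5\sqrt5\,\delta+\tfrac12\|\Delta_l-\Delta_*\|_F .
$$

Iterate, and use $\|\Delta_*\|_F\le\sqrt S$ and $10\sqrt5+1<24$. ∎

## 4 Noisy Observations

As in Bernstein and Sheldon (2016), suppose that $\mathbb E[\mathbf y_t\mid\mathbf n_t]=A_t\mathbf n_t$ for known invertible matrices $A_t$. Put $\mathbf w_t=A_t^{-1}\mathbf y_t$. We say that the noise has *level* $\nu$ if

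$$
\operatorname{Var}\big(w_t(i)\mid\mathbf n_t\big)\le\nu\max\{n_t(i),N\pi_i\}\qquad\text{for all }i,t. \tag{6}
$$

The noise may have unknown correlations across states, and no moments beyond the second are required.

### 4.1 Examples

Every time-invariant noise model with finite variances satisfies (6) for some $\nu$. In the following standard models, the coordinates of $\mathbf y_t$ are conditionally independent.

| Observation $y_t(i)$ | Level $\nu$ |
|---|---|
| Exact count | $0$ |
| $\text{Binomial}(n_t(i),\alpha)$ | $(1-\alpha)/\alpha$ |
| $\text{Poisson}(\alpha n_t(i))$ | $1/\alpha$ |
| Count plus centered Gaussian or Laplace noise of variance $\sigma^2$ | $\sigma^2/(N\pi_{\min})$ |

### 4.2 Errors That Do Not Depend on Mixing

Define

$$
\eta_t=(ND)^{-1/2}(\mathbf w_t-\mathbf n_t),\quad o_t=z_t+\eta_t,\quad
\zeta_{t,j}=o_{t+j}-(M^\top)^jz_t,\quad g=(ND)^{-1/2}\bar\eta .
$$

Let $\mathcal E$ be the sum of the Euclidean or Frobenius norms of

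$$
\bar\eta,\quad g,\quad\langle\eta_tz_t^\top\rangle,\quad\langle\zeta_{t,j}\rangle,\quad\langle o_t\zeta_{t,j}^\top\rangle\ \ (j=1,2),\quad b,\quad\bar U-M^\top\bar UM .
$$

**Proposition 3.** $\mathbb E\,\mathcal E^2\le C(1+\nu)^2Sd/n$.

The proof, which uses only orthogonality of martingale differences, is in Appendix A.1.

### 4.3 Putting It Together: Two-Lag Estimation with Noise

Let $\operatorname{clip}(G)$ be $G$ with all singular values above $2$ replaced by $2$. Negative powers of a diagonal matrix leave its zero entries equal to zero.

**Algorithm 1: Two-Lag Method of Moments**

*Input:* observations $\mathbf y_t$ and matrices $A_t$.

1. Set $\mathbf w_t=A_t^{-1}\mathbf y_t$, $\hat D=\operatorname{diag}(\max(\bar{\mathbf w},0))$, and $\hat\pi=\bar{\mathbf w}/\mathbf 1^\top\bar{\mathbf w}$. Take $\hat\pi$ uniform if the denominator vanishes.
2. For $j=1,2$, set
$$G_j=\operatorname{clip}\Big(\hat D^{-1/2}\big\langle(\mathbf w_t-\bar{\mathbf w})\mathbf w_{t+j}^\top\big\rangle\hat D^{-1/2}\Big).$$
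3. Run (4) for $J=\lceil\log_2n\rceil$ steps and set $\hat X=G_1-\Delta_J$. If $T=2$, set $\hat X=G_1$.
4. Form $\tilde P=\mathbf 1\hat\pi^\top+\hat D^{-1/2}\hat X\hat D^{1/2}$.
5. Output $\hat P$, obtained by Euclidean projection of each row of $\tilde P$ onto the probability simplex.

The algorithm does not use $N$, $\nu$, $\pi$, or $\tau$. Each step of (4) is a convex least squares problem whose condition number, by (5), is bounded by an absolute constant. Projected gradient descent therefore solves it at a geometric rate, with one singular value decomposition per iteration.

## 5 Theoretical Analysis

We first bound the error of Algorithm 1, and then show that no estimator has a better rate.

**Convergence Rates.**

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Suppose that the noise has level $\nu$ and that*

$$
K\lceil T/\tau\rceil\ge C_0\,d\log^4(TK). \tag{7}
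$$

*Then the output of Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal L(\hat P,P)\le C\,\frac{(1+\nu)^2Sd}{TK},\qquad
\mathbb E\|\hat P-P\|_F^2\le C\beta\,\frac{(1+\nu)^2Sd}{TK}.
$$

For any fixed chain and population, (7) holds once $TK$ is large. The theorem thus gives consistency as either $T$ or $K$ grows. Mixing is used only in the following proposition, proved in Appendix A.2, which requires accuracy only at the fixed level $c_0=10^{-3}$.

**Proposition 4.** *Let $u=(K\lceil T/\tau\rceil/d)^{1/4}$. With probability at least $1-Cd^3e^{-cu}$,*

$$
\|\langle(s+z_t)(s+z_t)^\top\rangle-I\|\le c_0,\qquad\|\Lambda-I\|\le c_0 . \tag{8}
$$

*Proof of Theorem 1.* Let $\mathcal G$ be the event that (8) holds and $\|\bar\eta\|\le1/2$. By (6), $\mathbb E\|\bar\eta\|^2\le2\nu S/n$. For large $C_0$, condition (7) gives $d\le TK$ and $d^4e^{-cu}\le1/(TK)$. Both losses are at most $2S$, so the complement of $\mathcal G$ contributes at most $C(1+\nu S^2)/(TK)$ to either risk. From now on we work on $\mathcal G$.

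*Step 1: $H$ is small in spectral norm.* Applying the first matrix in (8) to $s$ gives $\|\bar z\|\le c_0$. By (2),

$$
H=\langle(s+z_t)(s+z_t)^\top\rangle-\Lambda+pp^\top-(s+\bar z)(s+\bar z)^\top .
$$

Hence $\|H\|\le5c_0$. Also, $\|p\|$ and $\|\tilde M\|$ are at most $1+c_0$.

*Step 2: rescaling.* Let $\hat W=(ND)^{-1/2}\hat D^{1/2}$, so that $\hat W_{ii}^2=\max(\Lambda_{ii}+g_i,0)$. Noise may spoil a few of these weights. Let $\mathcal B=\{i:|g_i|>c_0\}$. Define a diagonal matrix $W$ by $W_{ii}=\hat W_{ii}$ for $i\notin\mathcal B$ and $W_{ii}=\Lambda_{ii}^{1/2}$ for $i\in\mathcal B$. Then

$$
\|W^2-I\|\le2c_0,\qquad\|W^2-\Lambda\|_F+\|\hat W-W\|_F+\sqrt{|\mathcal B|}\le C\|g\|\le C\mathcal E . \tag{9}
$$

Put $X=W\tilde MW^{-1}$ and $H_*=W^{-1}HW^{-1}$. By Step 1, $\|X\|\le1.01$ and $\|H_*\|\le0.006$.

*Step 3: the three equations.* By (2),

$$
H_*-X^\top H_*X=W^{-1}(H-M^\top HM)W^{-1}.
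$$

Since $\|H-M^\top HM\|_F\le\|\bar U-M^\top\bar UM\|_F+2\|\bar z\|\|b\|$, we get $\|H_*-X^\top H_*X\|_F\le C\mathcal E$.

Next let $\Gamma_j=\langle(o_t-\bar o)o_{t+j}^\top\rangle$, so that $G_j=\operatorname{clip}(\hat W^{-1}\Gamma_j\hat W^{-1})$. Expanding $o_{t+j}$ gives

$$
\Gamma_j=\Sigma M^j+\big(\langle\eta_tz_t^\top\rangle-\bar\eta\bar z^\top\big)M^j+\langle o_t\zeta_{t,j}^\top\rangle-\bar o\,\langle\zeta_{t,j}\rangle^\top . \tag{10}
$$

As $\|\bar o\|\le1$, equations (3), (9), and (10) imply $\|\Gamma_j-(W^2+H)\tilde M^j\|_F\le C\mathcal E$. Therefore

$$
\|W^{-1}\Gamma_jW^{-1}-(I+H_*)X^j\|_F\le C\mathcal E .
$$

Replacing $W$ by $\hat W$ in the first term changes it by a matrix of rank at most $2|\mathcal B|$.

Clipping controls this change. If $\|F\|\le2$ and $\operatorname{rank}R\le k$, then for every $E$,

$$
\|\operatorname{clip}(F+R+E)-F\|_F\le\|E\|_F+4\sqrt{2k}.
$$

To see this, note that clipping is a Frobenius projection onto a convex set, so removing $E$ costs at most $\|E\|_F$. At most $k$ singular values of $F+R$ exceed $2$. Thus $\operatorname{clip}(F+R)-F$ has rank at most $2k$ and spectral norm at most $4$.

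Taking $F=(I+H_*)X^j$ gives $\|G_j-(I+H_*)X^j\|_F\le C\mathcal E$. For $T\ge3$, Proposition 2 now yields $\|\hat X-X\|_F\le C\mathcal E'$, where $\mathcal E'=\mathcal E+\sqrt S/n$.

For $T=2$, the bound on $G_1$ yields the same conclusion with $\mathcal E'=\mathcal E+\|\bar U\|_F+\|\bar z\|$. In this case $\bar U$ and $\bar z$ average $K$ independent centered terms. In both cases, (1) and Proposition 3 give

$$
\mathbb E\,\mathcal E'^2\le C(1+\nu)^2Sd/n .
$$

*Step 4: returning to $P$.* We have $B=sp^\top+W^{-1}XW$. Put

$$
\hat p=D^{-1/2}\hat\pi=\frac{p+\bar\eta/\sqrt N}{1+s^\top\bar\eta/\sqrt N},
$$

so that $\|\hat p-p\|\le C\mathcal E$. On rows outside $\mathcal B$, the matrix $D^{1/2}(\tilde P-P)D^{-1/2}$ agrees with

$$
s(\hat p-p)^\top+W^{-1}(\hat X-X)W+W^{-1}\hat X(\hat W-W).
$$

Since $\|\hat X\|\le3$,

$$
\Xi:=\sum_{i\notin\mathcal B}\sum_j\frac{\pi_i}{\pi_j}(\tilde P_{ij}-P_{ij})^2\le C\mathcal E'^2 .
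$$

Projection does not increase the Euclidean error of a row, so $\|\hat P-P\|_F^2\le\beta\,\Xi+2|\mathcal B|$.

The projection of a vector $v$ onto the simplex has the form $(v-\theta\mathbf 1)_+$. Its $\ell_1$ distance from $v$ is $\|v\|_1-1$ if $\theta\ge0$, and $1-\mathbf 1^\top v$ if $\theta<0$. Both expressions are lower bounds on the distance from $v$ to any probability vector. The projection is therefore also an $\ell_1$-nearest point, and it at most doubles the $\ell_1$ error. Cauchy–Schwarz then gives $\mathcal L(\hat P,P)\le4\Xi+4|\mathcal B|$. Using (9) and taking expectations completes the proof. ∎

**Lower Bounds.** Let $\Pi=\mathbf 1\mathbf 1^\top/S$. Let $\mathcal P_0$ be the set of doubly stochastic matrices with all entries in $[3/(4S),5/(4S)]$. These chains have uniform $\pi$ and $\|P-\Pi\|\le1/4$, so $\tau=1$.

**Theorem 2.** *Take any model of Section 4.1, with $\sigma\ge1$ in the additive cases, and evaluate its level $\nu$ at uniform $\pi$. For all $S,T\ge2$ and $N,K\ge1$, every estimator satisfies*

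$$
\sup_{P\in\mathcal P_0}\mathbb E\|\hat P-P\|_F^2\ \ge\ \sup_{P\in\mathcal P_0}\mathbb E\,\mathcal L(\hat P,P)\ \ge\ c\min\left\{1,\frac{(1+\nu)^2S^2}{TK}\right\}.
$$

The proof follows one individual and treats the rest of the population as part of the noise. For a channel $Q$ from states $x$ to observations $y$, define its squared maximal correlation under a uniform input:

$$
\rho(Q)=\sup\big\{\mathbb E\,(\mathbb E[f(x)\mid y])^2:\ \mathbb Ef(x)=0,\ \mathbb Ef(x)^2=1\big\}.
$$

For a matrix $V$ with zero row and column sums, the score of one trajectory in direction $V$ is

$$
\psi(x)=\sum_{t<T}\frac{V(x_t,x_{t+1})}{P(x_t,x_{t+1})}.
$$

**Proposition 5.** *Let $x$ be a stationary trajectory of $P\in\mathcal P_0$, and let $Z$ be independent of $x$. Given $(x,Z)$, let the observations $y_t\sim Q_t^Z(\cdot\mid x_t)$ be independent. If $\mathbb E\rho(Q_t^Z)^2\le\bar\rho^2$ for all $t$, then*

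$$
\mathbb E\,\big(\mathbb E[\psi(x)\mid y_1,\dots,y_T,Z]\big)^2\le30\,T\bar\rho^2\|V\|_F^2 .
$$

The proof is in Appendix A.3.

*Proof of Theorem 2.* The first inequality is Cauchy–Schwarz. For the second, we bound the Fisher information $\mathcal I$ of the data for the family $P+hV$ at $h=0$.

*Step 1: reduction to one individual.* The observed score of a run is the conditional expectation of $\sum_m\psi(x^{(m)})$ given its observations $\mathbf y$. By exchangeability, this is $N\,\mathbb E[\psi(x^{(1)})\mid\mathbf y]$. Jensen's inequality gives, for any additional variable $Z$,

$$
\mathcal I\le KN^2\,\mathbb E\,\big(\mathbb E[\psi(x^{(1)})\mid\mathbf y,Z]\big)^2 . \tag{11}
$$

Write $P=\frac34\Pi+\frac14R$ with $R$ stochastic. Generate each transition of individuals $2,\dots,N$ by an independent coin toss that selects $\Pi$ or $R$. Call such an individual *free at time $t$* if every transition adjacent to $t$ uses $\Pi$. Let $Z$ record all the coins and all non-free states of these individuals.

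Given the coins, a free state appears only in constant factors of the path probability. Hence, given $Z$, the free states are independent and uniform, and they are independent of $x^{(1)}$. Individual 1 is therefore observed through channels $Q_t^Z$ as in Proposition 5.

The number $m_t$ of free individuals at time $t$ is binomial with $N-1$ trials and success probability at least $9/16$. Consequently,

$$
\mathbb E\frac1{(m_t+1)^2}\le\mathbb E\frac2{(m_t+1)(m_t+2)}\le\frac{2(16/9)^2}{N(N+1)}\le\frac9{N^2}. \tag{12}
$$

*Step 2: exact, binomial, and Poisson counts.* In these models each individual is recorded an independent number of times, with a law that does not depend on its state. This number is nonzero with some probability $a\le2/(1+\nu)$.

Condition on $Z$, and take $f$ centered with variance one. Let $F$ be the average of $f$ over individual 1 and the $m_t$ free individuals. By symmetry, $\mathbb E[f(x_t^{(1)})\mid\mathbf y_t]=\mathbb E[F\mid\mathbf y_t]$. Now reveal how often each individual is recorded, together with the states of those recorded. This determines $\mathbf y_t$, and the resulting conditional mean of $F$ has second moment $a/(m_t+1)$. Thus $\rho(Q_t^Z)\le a/(m_t+1)$, and by (12) we may take $\bar\rho=3a/N$.

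*Step 3: additive noise.* Adding independent noise cannot increase $\rho$, so $\bar\rho=3/N$ remains valid. For the same reason, $\rho(Q_t^Z)\le\rho(Q)$, where $Q$ is the channel $i\mapsto e_i+\epsilon$ and $\epsilon$ is the noise vector.

Let $\ell_i$ be the likelihood ratio of $e_i+\epsilon$ with respect to $\epsilon$, and let $\bar\ell=S^{-1}\sum_i\ell_i$. Under the law of $\epsilon$, the $\ell_i$ are i.i.d. In the Gaussian case $\log\ell_i=\xi_i/\sigma-1/(2\sigma^2)$ with $\xi_i$ standard normal. In the Laplace case $|\log\ell_i|\le\sqrt2/\sigma$. Since $\sigma\ge1$, in both cases

$$
\mathbb E(\ell_i-1)^4\le C/\sigma^4,\qquad \mathbb E\bar\ell^{-2}\le\mathbb E\ell_1^{-2}\le C .
$$

If $\sum_if_i=0$ and $\sum_if_i^2=S$, exchangeability and Cauchy–Schwarz give

$$
\mathbb E\frac{(S^{-1}\sum_if_i\ell_i)^2}{\bar\ell}=\frac1{2S}\,\mathbb E\frac{(\ell_1-\ell_2)^2}{\bar\ell}\le\frac C{S\sigma^2}=\frac C{N\nu}.
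$$

The supremum of the left side over $f$ is $\rho(Q)$.

In every model we may therefore take $\bar\rho=C/(N(1+\nu))$. By (11) and Proposition 5, throughout $\mathcal P_0$,

$$
\mathcal I\le\frac{C\,TK\,\|V\|_F^2}{(1+\nu)^2}. \tag{13}
$$

*Step 4: Assouad's argument.* We use the hypercube of $2\times2$ block perturbations that also appears in Bensimon et al. (2026). For $1\le i,j\le\lfloor S/2\rfloor$, let $V_{ij}=(e_{2i-1}-e_{2i})(e_{2j-1}-e_{2j})^\top$. Set

$$
P_\theta=\Pi+\frac\varepsilon S\sum_{i,j}\theta_{ij}V_{ij},\qquad\theta_{ij}=\pm1,\qquad
\varepsilon=c_1\min\left\{1,\frac{(1+\nu)S}{\sqrt{TK}}\right\},
$$

where $c_1\le1/4$. These matrices and the segments between them lie in $\mathcal P_0$.

The $L^1$ norm of the derivative of the data density is at most $\sqrt{\mathcal I}$. Integrating along an edge of the cube and using (13), adjacent vertices give laws at total variation distance at most $Cc_1$. Choose $c_1$ so that this is at most $1/2$.

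Under the uniform prior on $\theta$, the two-point inequality shows that each perturbed entry has expected absolute error at least $\varepsilon/(2S)$. There are at least $4S^2/9$ such entries. The expected average $\ell_1$ error of a row is therefore at least $2\varepsilon/9$. Jensen's inequality gives $\mathbb E\mathcal L\ge4\varepsilon^2/81$. ∎

**Minimax Rates.** If $\beta\le2$, then $d\le3S$ and $\pi_{\min}\ge1/(2S)$. The two theorems, together with $\mathcal L\le4$, give the following.

**Corollary 1.** *Take a noise model and $\nu$ as in Theorem 2. Consider all chains with $\beta\le2$ and relaxation time at most $\tau$, and suppose that $K\lceil T/\tau\rceil\ge3C_0S\log^4(TK)$. Then, up to absolute constants and for every $N$,*

$$
\inf_{\hat P}\sup_P\mathbb E\,\mathcal L(\hat P,P)\asymp\min\left\{1,\frac{(1+\nu)^2S^2}{TK}\right\}.
$$

*If also $TK\ge(1+\nu)^2S^2$, then*

$$
\inf_{\hat P}\sup_P\frac{\mathbb E\|\hat P-P\|_F^2}{S^2}\asymp\frac{(1+\nu)^2}{TK}.
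$$

*Algorithm 1 attains both rates.*

**Individual vs. Aggregate Data.** Observing every trajectory amounts to observing $NK$ runs with population one. Whenever Corollary 1 applies to both experiments, exact aggregation raises the minimax entrywise error from order $1/(NTK)$ to order $1/(TK)$. The factor $N$ that Bernstein and Sheldon inferred from their experiments is therefore unavoidable.

**Comparison to the Lag-One Estimator.** Let $\hat P_{\rm MoM}$ be the estimator of Bernstein and Sheldon (2016). For exact counts it equals $\operatorname{diag}(\hat\mu)^{-1}(\hat\Sigma/N+\hat\mu\hat\mu^\top)$, where $\hat\mu$ is the mean vector of proportions and $\hat\Sigma$ is the lag-one sample covariance of the counts.

**Proposition 6.** *There is an absolute constant $\lambda_0<1$ such that the following holds. Let $P=\lambda I+(1-\lambda)\Pi$ with $\lambda_0\le\lambda<1$. For exact counts with $N\ge2$ and $K=1$,*

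$$
\liminf_{T\to\infty}T\,\mathbb E\|\hat P_{\rm MoM}-P\|_F^2\ge c\,\tau S^2 .
$$

The proof is in Appendix A.4. For Algorithm 1, the corresponding limit superior is at most $CS^2$ by Theorem 1.

**The Burn-In Condition.** For bounded $N$ and $\beta$, condition (7) is necessary up to its logarithmic factor.

**Proposition 7.** *Let $S$ be even, let $\tau\ge2$ be an integer, and suppose that $NK\lceil T/\tau\rceil\le S/8$. Even with exact counts, every estimator has $\mathbb E\mathcal L\ge1/16$ for some chain with uniform $\pi$ and relaxation time at most $\tau$.*

*Proof.* Pair the states. Let $P=(1-1/\tau)R+\Pi/\tau$, where the permutation matrix $R$ fixes or swaps each pair according to an independent fair coin. An individual can enter a pair only through a uniform draw, either initially or from $\Pi$. The expected number of such draws landing in a given pair is at most $4NK\lceil T/\tau\rceil/S\le1/2$.

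The two choices for that pair can therefore be coupled to produce identical data with probability at least $1/2$. Its rows differ under the two choices by at least $1$ in $\ell_1$. Every row thus has expected $\ell_1$ error at least $1/4$, and Jensen's inequality finishes the proof. ∎

We do not determine the smallest burn-in for large $N$, or the sharp dependence on $\beta$ for very uneven stationary distributions.

## A Extra Proofs

### A.1 Proof of Proposition 3

Let $v_t$ be the conditional mean of $\|\eta_t\|^2$ given the trajectories. By (6), $v_t\le\nu(S+\operatorname{tr}\Lambda_t)$. The trace is an average of $N$ independent copies of $1/\pi_x$ with $x\sim\pi$. It has mean $S$ and second moment at most $Sd$. Thus $\mathbb Ev_t\le2\nu S$. By (1), the conditional mean $a_t=\|z_t\|^2+v_t$ of $\|o_t\|^2$ satisfies

$$
\mathbb Ea_t\le(1+2\nu)S,\qquad\mathbb Ea_t^2\le(1+2\nu)^2Sd .
$$

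Given the trajectories, the $\eta_t$ are independent and centered. Hence

$$
\mathbb E\|\bar\eta\|^2\le\frac{2\nu S}n,\qquad\mathbb E\|g\|^2\le\frac{2\nu Sd}n,\qquad
\mathbb E\|\langle\eta_tz_t^\top\rangle\|_F^2\le\frac{(1+2\nu)^2Sd}n .
$$

Both $\zeta_{t,j}$ and $o_t\zeta_{t,j}^\top$ are determined by time $t+j$. Both have mean zero given the states and observations up to time $t$. Terms at least $j$ steps apart, or in different runs, are therefore orthogonal. By conditional independence of the noise,

$$
\mathbb E\|\zeta_{t,j}\|^2\le4(1+2\nu)S,\qquad
\mathbb E\|o_t\|^2\|\zeta_{t,j}\|^2\le2\,\mathbb E[a_t(a_{t+j}+a_t)]\le4(1+2\nu)^2Sd .
$$

The second moments of the two averages are at most $3/n$ times these bounds.

Finally,

$$
\bar U-M^\top\bar UM=\langle U_{t+1}-M^\top U_tM\rangle+\frac1n\sum_{\text{runs}}(U_1-U_{T'+1}).
$$

By Proposition 1, the first term averages martingale differences and has second moment at most $S^2/n$. The second is a sum of independent centered terms, with second moment at most $4KS^2/n^2\le4S^2/n$. The same argument with $z_t$ gives $\mathbb E\|b\|^2\le9S/n$. ∎

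### A.2 Proof of Proposition 4

We use two standard inequalities.

*Vector Bernstein* (Pinelis, 1994). For independent centered Euclidean vectors with $\|\xi_i\|\le\omega$ and $\sum_i\mathbb E\|\xi_i\|^2\le v$,

$$
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2\omega x/3}\Big).
$$

*Matrix Freedman* (Tropp, 2011). For symmetric $S\times S$ martingale differences with $\|\xi_i\|\le\omega$ and $\|\sum_i\mathbb E_{i-1}\xi_i^2\|\le v$ almost surely, the same bound holds with prefactor $2S$.

We may assume $u\ge1$. Let $Y_t$ be either $(s+z_t)(s+z_t)^\top$ or $\Lambda_t$. In both cases,

$$
Y_t\succeq0,\qquad \mathbb EY_t=I,\qquad \|Y_t\|\le d+\|z_t\|^2 .
$$

For $\Lambda_t$, the last bound follows from $\|\Lambda_t\|\le1+\sqrt d\,\|z_t\|$.

*Truncation.* Vector Bernstein gives $\Pr(\|z_t\|>u\sqrt d)\le2e^{-3u/8}$. Put $Y_t'=Y_t\mathbf 1\{\|z_t\|\le u\sqrt d\}$ and $\omega=2u^2d$. Then $0\preceq Y_t'\preceq\omega I$. By (1) and Cauchy–Schwarz,

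$$
\mathbb E\|Y_t-Y_t'\|\le3de^{-u/6}.
$$

*Martingale approximation.* Extend the stationary trajectories to all integer times, and put $r=\tau\lceil u\rceil$. Let $Z_t$ be the conditional mean of $Y_t'$ given the states up to time $t-r$.

Decompose each factor of $L^2(\pi^{\otimes N})$ into constants and centered functions. This shows that $(P^r)^{\otimes N}$ has norm at most $\|M^r\|\le2^{-u}$ on centered functions, whatever the value of $N$. Applying this entrywise,

$$
\mathbb E\|Z_t-I\|\le2^{-u}\sqrt S\,\omega+3de^{-u/6}\le Cd^2e^{-cu}.
$$

Let $F_t=(Y_t'-Z_t)\mathbf 1\{\|Z_t\|\le2\}$. Since $\Pr(\|Z_t\|>2)\le\mathbb E\|Z_t-I\|$,

$$
\mathbb E\|Y_t-I-F_t\|\le\mathbb E\|Y_t-Y_t'\|+(1+\omega)\,\mathbb E\|Z_t-I\|\le Cd^3e^{-cu}. \tag{14}
$$

*Concentration.* Split the $n$ indices according to $t$ modulo $r$. Each nonempty class has size

$$
k\ge\tfrac12K\lceil T'/r\rceil\ge\frac{K\lceil T/\tau\rceil}{12u}=\frac{u\omega}{24}.
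$$

Order a class by run and then by time. Conditionally on earlier runs and on the current run up to time $t-r$, the matrix $F_t$ is centered and its second moment is at most $2\omega I$. All earlier terms in the class are measurable under this conditioning, and $\|F_t\|\le\omega$.

By matrix Freedman, the class average exceeds $c_0/2$ in norm with probability at most $2Se^{-ck/\omega}\le2Se^{-cu}$. The average $\bar F$ is a convex combination of class averages, each of norm at most $\omega$. Therefore

$$
\mathbb E(\|\bar F\|-c_0/2)_+\le2S\omega e^{-cu}.
$$

Together with (14), this gives $\mathbb E(\|\bar Y-I\|-c_0/2)_+\le Cd^3e^{-cu}$. Apply Markov's inequality to both choices of $Y_t$. ∎

### A.3 Proof of Proposition 5

Condition on $Z$ until the last paragraph. Write $Q_t$ for the channel densities and $\rho_t=\rho(Q_t)$. A dot denotes the derivative along $P+hV$ at $h=0$, with the channels held fixed.

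Let $q_t$ and $a_t$ be the laws of $x_t$ given $y_{<t}$ and $y_{\le t}$, respectively. Then $q_1=\mathbf 1/S$ and $q_{t+1}=P^\top a_t$, so all entries of $q_t$ lie in $[3/(4S),5/(4S)]$. Write $(wQ_t)(y)=\sum_iw_iQ_t(y\mid i)$. The definition of $\rho_t$ and the lower bound on $q_t$ give

$$
\int\frac{(wQ_t)^2}{q_tQ_t}\le\frac43\rho_tS\|w\|^2\qquad\text{whenever }\mathbf 1^\top w=0. \tag{15}
$$

*The filter.* Let $\gamma_t=S\|\operatorname{Cov}(a_t)\|$ and $\gamma_0=0$. For a unit vector $f$,

$$
f^\top(a_t-q_t)=\frac{(wQ_t)(y_t)}{(q_tQ_t)(y_t)},\qquad w_i=q_t(i)(f_i-f^\top q_t).
$$

Here $\mathbf 1^\top w=0$ and $\|w\|^2\le(5/(4S))^2$. By (15), the variance of $f^\top a_t$ given $y_{<t}$ is at most $3\rho_t/S$. The conditional mean of $a_t$ is $q_t$, which equals $\mathbf 1/S+(P-\Pi)^\top a_{t-1}$ for $t\ge2$. The law of total variance gives

$$
\gamma_t\le3\rho_t+\gamma_{t-1}/16 . \tag{16}
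$$

*Its derivative.* Let $h_t=\mathbb E\sum_i\dot q_t(i)^2/q_t(i)$, so that $h_1=0$. By Bayes' rule, $\dot a_t$ vanishes wherever $a_t$ does. Elsewhere, $\dot a_t/a_t$ equals $\dot q_t/q_t$ minus its mean under $a_t$. Hence

$$
\mathbb E\sum_i\frac{\dot a_t(i)^2}{a_t(i)}\le\mathbb E\sum_ia_t(i)\frac{\dot q_t(i)^2}{q_t(i)^2}=h_t .
$$

With $P=\frac34\Pi+\frac14R$, we have

$$
\dot q_{t+1}=V^\top(a_t-\mathbf 1/S)+\tfrac14R^\top\dot a_t,\qquad q_{t+1}\ge\tfrac14R^\top a_t .
$$

Since $\mathbb Ea_t=\mathbf 1/S$,

$$
\mathbb E\sum_j\frac{(V^\top(a_t-\mathbf 1/S))_j^2}{q_{t+1}(j)}\le\frac43\gamma_t\|V\|_F^2 .
$$

Cauchy–Schwarz gives $(R^\top\dot a_t)_j^2\le(R^\top a_t)_j\sum_iR_{ij}\dot a_t(i)^2/a_t(i)$. The corresponding sum for the term $\frac14R^\top\dot a_t$ is therefore at most $h_t/4$. Combining the two terms,

$$
h_{t+1}\le\tfrac83\gamma_t\|V\|_F^2+\tfrac12h_t . \tag{17}
$$

*The score.* Differentiating the likelihood of the observations gives

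$$
\mathbb E[\psi(x)\mid y_1,\dots,y_T,Z]=\sum_t\frac{(\dot q_tQ_t)(y_t)}{(q_tQ_t)(y_t)} .
$$

The summands are martingale differences because $\mathbf 1^\top\dot q_t=0$. By (15) and the upper bound on $q_t$, the second moment given $Z$ is at most $\frac53\sum_t\rho_th_t$.

Now average over $Z$. Minkowski's inequality, applied to (16) and (17), gives

$$
(\mathbb E\gamma_t^2)^{1/2}\le\tfrac{16}5\bar\rho,\qquad(\mathbb Eh_t^2)^{1/2}\le\tfrac{256}{15}\bar\rho\|V\|_F^2 .
$$

The result follows from Cauchy–Schwarz, since $\frac53\cdot\frac{256}{15}<30$. ∎

### A.4 Proof of Proposition 6

Here $B=P$, $M=\lambda(I-ss^\top)$, and $\eta_t=0$. Fix $S,N,\lambda$. Changing the endpoints of a time average changes it by $O(1/T)$, so

$$
\hat P_{\rm MoM}-P=\Lambda^{-1}\Gamma_1-\tilde M+O_p(1/T).
$$

Centered time averages of a finite ergodic chain are $O_p(T^{-1/2})$. Equations (3) and (10) therefore give

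$$
\hat P_{\rm MoM}-P=\lambda\bar U+\big(sb^\top/\sqrt N+\langle z_t\zeta_{t,1}^\top\rangle\big)+O_p(1/T). \tag{18}
$$

By Proposition 3, the bracketed term has expected squared Frobenius norm at most $CS^2/T$. By Proposition 1, $\mathbb E\operatorname{tr}(U_tU_{t+k})=\lambda^{2k}\,\mathbb E\|U_t\|_F^2$ for $k\ge0$. Thus

$$
\lim_{T\to\infty}T\,\mathbb E\|\bar U\|_F^2=\frac{1+\lambda^2}{1-\lambda^2}\Big(1-\frac1N\Big)S(S-1)\ge\frac{S^2}{8(1-\lambda)} .
$$

The leading part of (18) is a time average of a centered function of two consecutive population states. By the central limit theorem for finite Markov chains, $\sqrt T(\hat P_{\rm MoM}-P)$ has a Gaussian limit whose second moment is the limiting second moment of that average, scaled by $\sqrt T$. By the triangle inequality in $L^2$, this is at least

$$
S^2\left(\frac{\lambda}{\sqrt{8(1-\lambda)}}-C\right)^2\ge\frac{cS^2}{1-\lambda},
$$

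provided that $\lambda_0$ is close enough to one. Lower semicontinuity of second moments under weak convergence, together with $\tau\le2/(1-\lambda)$, completes the proof. ∎
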